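\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Q}{\mcl{Q}}
\newcommand{\T}{\mcl{T}}
\newcommand{\dotleq}{\mathrel{\dot{\leq}}}

\begin{document}

\title{A Short Achievability Proof for Random\\ Gilbert-Varshamov Source-Channel Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Moeini and Guill\'en i F\`abregas for random Gilbert-Varshamov source-channel codes over finite alphabets.
The proof needs no exact codeword distribution, no random-coding union bound and no conditional types, and it gives an explicit polynomial prefactor.
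It covers all admissible parameters and all type-dependent metrics, with the source types visited in nonincreasing order of required distance, or in any other order satisfying the counting bound used in the original proof.
A restriction on the order, absent from the original statement, is necessary: without one, the construction can fail to produce a code.
\end{abstract}

\section{Introduction}
We consider joint source-channel coding (JSCC) of a memoryless source $P_V$ over a memoryless channel $W$.
The source, input and output alphabets $\mcl{V}$, $\mcl{X}$ and $\mcl{Y}$ are finite.
A message $\bs{v}\in\mcl{V}^k$ is sent as a codeword $\bs{x}_{\bs{v}}\in\mcl{X}^n$ and must be recovered from the output $\bs{y}\in\mcl{Y}^n$.
The ratio $t\triangleq k/n$ is fixed, and an exponent $E$ is achievable when some sequence of codes has error probability at most $e^{-nE+o(n)}$.

In channel coding, Csisz\'ar and K\"orner \cite{ck81} obtained the random-coding and expurgated exponents from a single code.
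Somekh-Baruch, Scarlett and Guill\'en i F\`abregas \cite{ssg} obtained both from the random Gilbert-Varshamov (RGV) ensemble, where each codeword is drawn at a prescribed distance from its predecessors.
The typical exponent of that ensemble was found in \cite{tg}.
For JSCC, the exponents considered here are due to Csisz\'ar \cite{cs80,cs82}.
Moeini and Guill\'en i F\`abregas \cite{mg} adapted the RGV ensemble to JSCC and deduced both exponents from one general bound \cite[Theorem~1]{mg}.

The proof in \cite{mg}, the only one known to us, follows \cite{ssg}.
It starts from the random-coding union (RCU) bound, which conditions on the transmitted codeword and the output.
The conditional law of a competing codeword is therefore needed.
It is obtained by dividing a bound on the law of a pair by the exact law of one codeword, which comes from a separate symmetry argument \cite[Lemma~4 and App.~C]{ssg}.
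Two nested type enumerations then give the exponent.

In this paper, we split the error event by joint type at the outset and never condition on the transmitted codeword and the output.
There is then no probability to divide by, so upper bounds suffice, and the codewords can be replaced by i.i.d.\ sequences at a polynomial cost.
What remains is the standard bound on the probability of a type class, applied with and without the competing codeword.
The symmetry argument, the RCU bound and the conditional type counts are not needed.

The individual devices are classical.
Splitting by joint type and keeping the better of two estimates is in the style of \cite{ck81} and \cite[Ch.~10]{ck}.
Comparing an ensemble with an i.i.d.\ one appears in \cite{poltyrev} for constant-composition codes and in \cite{sf} for dependent codewords.
Bounding the law of two codewords by successive conditioning is the idea of \cite[Lemma~2]{ssg} and \cite[Lemma~2]{mg}; we rederive what we need of it in one sentence.
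Our contribution is the shorter route, together with a correction: the source types cannot be visited in an arbitrary order, as \cite{mg} allows.
Sorting them repairs the construction and changes neither the admissible parameters nor the exponent.

\subsection{Notation}
Logarithms are natural, $|a|^+\triangleq\max(a,0)$ and $\inf\emptyset\triangleq\infty$.
We write $f_n\dotleq g_n$ for $f_n\leq e^{o(n)}g_n$, and $f_n\doteq g_n$ when this holds in both directions.
The $n$-fold product of a distribution $G$ is $G^n$.
The joint type of $(\bs{x},\bs{y})$ is $\hat{P}_{\bs{x}\bs{y}}$, and $\T^n(P)$ is the set of length-$n$ sequences of type $P$.
The mutual information of a bivariate distribution $\Lambda$ is $I(\Lambda)$.
The source types are $P_1,\ldots,P_{N_k}$, and $R_i\triangleq tH(P_i)$.

\subsection{Preliminaries}
The proof of the main theorem quotes only the following facts \cite[Lemmas~2.2, 2.3 and 2.6]{ck}.
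A finite alphabet $\mcl{A}$ has at most $(n+1)^{|\mcl{A}|}$ types of length $n$.
Each such type $P$ satisfies $|\T^n(P)|\leq e^{nH(P)}$ and, for every distribution $G$ on $\mcl{A}$,
\begin{align}
G^n\big(\T^n(P)\big)&\leq e^{-nD(P\|G)},\label{eq:upper}\\
P^n\big(\T^n(P)\big)&\geq (n+1)^{-|\mcl{A}|}.\label{eq:lower}
\end{align}
In particular, $|\T^k(P_i)|\leq e^{nR_i}$.

As in \cite{mg}, we fix a set $\Q_m=\{Q_1,\ldots,Q_m\}$ of length-$n$ types on $\mcl{X}$, and messages of type $P_i$ receive codewords of type $Q_{\mu(i)}$.
The source, random-coding and expurgated exponent functions are
\begin{align*}
e(R,P_V)&\triangleq\min_{P:\,H(P)\geq R}D(P\|P_V),\\
E_{\mathrm r}(Q,R)&\triangleq\min_{P_{XY}:\,P_X=Q}D(P\|Q\!\times\! W)+|I(P)\!-\!R|^+,\\
E'_{\mathrm{ex}}(Q,\Q_m,R)&\triangleq\min_{\Lambda}\ \mathbb{E}_\Lambda[d_W(X,\bar X)]+I(\Lambda)-R.
\end{align*}
The last minimum is over $\Lambda_{X\bar X}$ with $\Lambda_X=Q$, $\Lambda_{\bar X}\in\Q_m$ and $I(\Lambda)\leq R$, and $d_W(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$.
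With $e_i\triangleq t\,e(R_i/t,P_V)$, put
\begin{align}
B_{\mathrm r}&\triangleq\sum_{i=1}^{N_k}e^{-n[e_i+E_{\mathrm r}(Q_{\mu(i)},R_i)]},\\
B_{\mathrm{ex}}(\delta)&\triangleq\sum_{i=1}^{N_k}e^{-n[e_i+E'_{\mathrm{ex}}(Q_{\mu(i)},\Q_m,R_i+\delta)]}.
\end{align}
The JSCC random-coding and expurgated bounds are $B_{\mathrm r}$ and $B_{\mathrm{ex}}(0)$.

\section{Random Codebook Generation}
We recall the ensemble of \cite{mg}.
Let $d(\bs{x},\bar{\bs{x}})=d(\hat P_{\bs{x}\bar{\bs{x}}})$ be a symmetric real function of the joint type, and let $\Delta_1,\ldots,\Delta_{N_k}$ be real numbers.
The classes $\T^k(P_1),\T^k(P_2),\ldots$ are visited in turn, one message at a time.
The \emph{pool} of a message $\bs{v}$ of type $P_i$ consists of those $\bs{x}\in\T^n(Q_{\mu(i)})$ for which
\begin{align}\label{eq:dist}
d(\bs{x},\bs{X}_{\bar{\bs{v}}})>\max(\Delta_i,\Delta_j)
\end{align}
for every earlier message $\bar{\bs{v}}$, where $P_j$ is the type of $\bar{\bs{v}}$.
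The codeword $\bs{X}_{\bs{v}}$ is drawn uniformly from this pool.
Since $d$ is symmetric, the codewords of any two distinct messages are separated as in \eqref{eq:dist}.

Let $\beta_{jc}$ be the fraction of $\T^n(Q_c)$ at distance at most $\Delta_j$ from a given sequence of type $Q_{\mu(j)}$.
The choice of that sequence is immaterial, because $d$ depends only on the joint type.
The parameters are admissible in the sense of \cite{mg} if $\delta>0$ and
\begin{align}\label{eq:cond}
\sum_{j=1}^{N_k}|\T^k(P_j)|\,\beta_{jc}\leq\zeta_ne^{-n\delta},\qquad c=1,\ldots,m,
\end{align}
where $\zeta_n\triangleq N_k(n+1)^{|\mcl{X}|^2+|\mcl{X}|}$.
Put $\theta_n\triangleq1-\zeta_ne^{-n\delta}$.

Call the order of the source types \emph{sorted} if
\begin{align}\label{eq:sorted}
\Delta_1\geq\Delta_2\geq\cdots\geq\Delta_{N_k}.
\end{align}
This can always be arranged by relabeling, which does not affect \eqref{eq:cond}.
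In sorted order, the maximum in \eqref{eq:dist} equals $\Delta_j$.
Each earlier message of type $P_j$ thus excludes a fraction $\beta_{j\mu(i)}$ of $\T^n(Q_{\mu(i)})$, and \eqref{eq:cond} gives, at every step,
\begin{align}\label{eq:pool}
|\text{pool of }\bs{v}|\geq\theta_n\,|\T^n(Q_{\mu(i)})|,\qquad \bs{v}\in\T^k(P_i).
\end{align}
The proof in \cite{mg} also rests on \eqref{eq:pool}, which is asserted there for every order.
Section~\ref{sec:order} shows that it can fail when the order is not sorted.

\section{Achievable Error Exponents}
A type-dependent metric gives a message $\bs{v}\in\T^k(P_i)$ the score $q(i,\hat P_{\bs{x}_{\bs{v}}\bs{y}})\in[-\infty,\infty)$.
The decoder selects the highest score, and ties count as errors.
Let $\bar p_e$ be the error probability averaged over the ensemble.

Let $\Gamma_{ij}$ be the set of distributions $P_{X\bar XY}$ such that
\begin{gather*}
P_X=Q_{\mu(i)},\qquad P_{\bar X}=Q_{\mu(j)},\\
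d(P_{X\bar X})\geq\max(\Delta_i,\Delta_j),\qquad q(i,P_{XY})\leq q(j,P_{\bar XY}),
\end{gather*}
and define
\begin{align*}
F_{ij}(P)&\triangleq D(P_{XY}\|Q_{\mu(i)}\!\times\! W)+\big|I_P(\bar X;X,Y)-R_j\big|^+,\\
E^{(ij)}_{\mathrm{rgv}}&\triangleq e_i+\inf_{P\in\Gamma_{ij}}F_{ij}(P).
\end{align*}

\begin{theorem}\label{thm:main}
Let $(d,\{\Delta_i\},\delta)$ satisfy \eqref{eq:cond} with $\theta_n>0$, and let $q$ be any type-dependent metric.
Let the source types be visited in sorted order, or in any other order for which \eqref{eq:pool} holds.
Then
\begin{align}\label{eq:main}
\bar p_e\leq c_n\sum_{i=1}^{N_k}\sum_{j=1}^{N_k}\exp\big(-nE^{(ij)}_{\mathrm{rgv}}\big),
\end{align}
where $c_n\triangleq\theta_n^{-2}(n+1)^{2|\mcl{X}|+|\mcl{X}|^2|\mcl{Y}|}$.
\end{theorem}

For fixed $\delta>0$ we have $\theta_n\to1$, so \eqref{eq:main} is the bound of \cite[Theorem~1]{mg} with an explicit polynomial prefactor.
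No continuity or boundedness of $d$ or $q$ is assumed.
The proof is in Section~\ref{sec:proofs} and does not use the rest of this section.

For completeness, we also derive the two classical exponents.
Here we follow \cite{mg}, except that Lagrange duality is not needed.
As in \cite{ssg,mg}, take
\begin{align}\label{eq:choice}
d(\Lambda)=-I(\Lambda),\qquad\Delta_i=-(R_i+\delta).
\end{align}
The sorted order is then that of nondecreasing entropy.

To check \eqref{eq:cond}, note that $\beta_{jc}$ is the probability that independent uniform elements of $\T^n(Q_{\mu(j)})$ and $\T^n(Q_c)$ have a joint type $\Lambda$ with $I(\Lambda)\geq R_j+\delta$.
By \eqref{eq:lower}, their law is at most $(n+1)^{2|\mcl{X}|}(Q_{\mu(j)}\times Q_c)^n$.
At most $(n+1)^{|\mcl{X}|^2-|\mcl{X}|}$ joint types have the required marginals, and each has $D(\Lambda\|Q_{\mu(j)}\times Q_c)=I(\Lambda)$.
Hence \eqref{eq:upper} gives
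\begin{align}\label{eq:beta}
\beta_{jc}\leq(n+1)^{|\mcl{X}|^2+|\mcl{X}|}\,e^{-n(R_j+\delta)}.
\end{align}
Multiplying by $|\T^k(P_j)|\leq e^{nR_j}$ and summing over $j$ proves \eqref{eq:cond}.

\begin{corollary}\label{cor:both}
Use \eqref{eq:choice} in sorted order, with $\theta_n>0$.
Under maximum a posteriori (MAP) decoding,
\begin{align}\label{eq:both}
\bar p_e\leq N_kc_n\min\{B_{\mathrm r},B_{\mathrm{ex}}(\delta)\}.
\end{align}
If $d_W$ is finite and $\delta=\frac1n\log(2\zeta_n)$, then $\bar p_e\dotleq\min\{B_{\mathrm r},B_{\mathrm{ex}}(0)\}$.
\end{corollary}

MAP decoding, with ties broken arbitrarily, is optimal for every codebook.
It therefore suffices to find one metric for each bound.

\subsection{The Random-Coding Exponent}
Take the metric $q(i,P)=I(P)-R_i$ of \cite{cs80}.
Every $P\in\Gamma_{ij}$ satisfies
\begin{align*}
I_P(\bar X;X,Y)-R_j\geq I_P(\bar X;Y)-R_j\geq I_P(X;Y)-R_i.
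\end{align*}
Thus $F_{ij}(P)\geq E_{\mathrm r}(Q_{\mu(i)},R_i)$, and \eqref{eq:main} gives $\bar p_e\leq N_kc_nB_{\mathrm r}$.

\subsection{The Expurgated Exponent}
Take the metric $q(i,P)=\mathbb{E}_P[\log W(Y|X)]-2R_i$ of \cite{cs82}.
For $P\in\Gamma_{ij}$ with $F_{ij}(P)<\infty$,
\begin{align*}
&F_{ij}(P)-I_P(X;\bar X)\\
&\qquad\geq\mathbb{E}_P\bigg[\log\frac{P(Y|X,\bar X)}{W(Y|X)}\bigg]-R_j\\
&\qquad\geq\mathbb{E}_P\bigg[\log\frac{P(Y|X,\bar X)}{\sqrt{W(Y|X)W(Y|\bar X)}}\bigg]-R_i\\
&\qquad\geq\mathbb{E}_P[d_W(X,\bar X)]-R_i.
\end{align*}
The three steps use $|a|^+\geq a$, the metric constraint divided by two, and Jensen's inequality.
The distance constraint gives $I_P(X;\bar X)\leq R_i+\delta$.
Hence $F_{ij}(P)\geq E'_{\mathrm{ex}}(Q_{\mu(i)},\Q_m,R_i+\delta)$, which completes the proof of \eqref{eq:both}.

It remains to remove $\delta$.
For fixed $Q$, $\Q_m$ and $R$, compactness and lower semicontinuity show that $E'_{\mathrm{ex}}(Q,\Q_m,R+\delta)$ increases to $E'_{\mathrm{ex}}(Q,\Q_m,R)$ as $\delta\downarrow0$.
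This is the limit taken in \cite{mg}.

When $d_{\max}\triangleq\max d_W$ is finite, the convergence is uniform.
Indeed, suppose that $R<I(\Lambda)\leq R+\delta$, and set $\lambda=1-R/I(\Lambda)$ and $\Lambda'=(1-\lambda)\Lambda+\lambda\,\Lambda_X\times\Lambda_{\bar X}$.
Convexity of divergence gives $I(\Lambda')\leq R$, and Pinsker's inequality gives $\|\Lambda'-\Lambda\|_1\leq\lambda\sqrt{2I(\Lambda)}\leq\sqrt{2\delta}$.
Consequently,
\begin{align*}
E'_{\mathrm{ex}}(Q,\Q_m,R)\leq E'_{\mathrm{ex}}(Q,\Q_m,R+\delta)+\delta+d_{\max}\sqrt{2\delta}.
\end{align*}
For $\delta=\frac1n\log(2\zeta_n)$ we have $\theta_n=\frac12$ and $\delta\to0$.
The last claim of Corollary~\ref{cor:both} follows.

\subsection{The Order of the Source Types}\label{sec:order}
Condition \eqref{eq:cond} counts balls of radius $\Delta_j$ around the codewords of class $j$, whereas \eqref{eq:dist} excludes balls of radius $\max(\Delta_i,\Delta_j)$.
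The difference matters even for the choice \eqref{eq:choice}.

\begin{proposition}\label{prop:order}
Let $\mcl{V}=\mcl{X}=\{0,1\}$, let $n=2k$ be a multiple of $8$, and let $m=1$ with $Q_1$ uniform.
Use \eqref{eq:choice} with $\delta=\frac34\log3-\log2$, so that \eqref{eq:cond} holds.
Visit the uniform source type first and the all-zero message next.
Then the pool of the all-zero message is empty with probability tending to one.
\end{proposition}

\section{Proofs}\label{sec:proofs}
\emph{Proof of Theorem~\ref{thm:main}.}
Put $K\triangleq(n+1)^{|\mcl{X}|}/\theta_n\geq1$.
The codeword of a message $\bs{v}$ of type $P_i$ is drawn from $Q_{\mu(i)}^n$ conditioned on the pool, because $Q_{\mu(i)}^n$ is constant on the pool.
By \eqref{eq:lower} and \eqref{eq:pool}, the pool has $Q_{\mu(i)}^n$-probability at least $1/K$.
So, for all $\bs{x}\in\mcl{X}^n$,
\begin{align}\label{eq:dom}
\mathbb{P}[\bs{X}_{\bs{v}}=\bs{x}\mid\text{earlier codewords}]\leq K\,Q_{\mu(i)}^n(\bs{x}).
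\end{align}

Let $\bs{v}\in\T^k(P_i)$ be sent and $\bs{Y}$ received.
For each $j$ and each length-$n$ joint type $P\in\Gamma_{ij}$, let $A_{j,P}$ be the event that $(\bs{X}_{\bs{v}},\bs{X}_{\bar{\bs{v}}},\bs{Y})$ has type $P$ for some $\bar{\bs{v}}\in\T^k(P_j)\setminus\{\bs{v}\}$.
By \eqref{eq:dist} and the decoding rule, an error implies one of these events.
We bound $\mathbb{P}[A_{j,P}]$ in two ways.

\emph{Without the competitor.}
On $A_{j,P}$, the pair $(\bs{X}_{\bs{v}},\bs{Y})$ has type $P_{XY}$.
By \eqref{eq:dom}, its law is at most $K(Q_{\mu(i)}\times W)^n$, so \eqref{eq:upper} gives
\begin{align}\label{eq:first}
\mathbb{P}[A_{j,P}]\leq K\,e^{-nD(P_{XY}\|Q_{\mu(i)}\times W)}.
\end{align}

\emph{With the competitor.}
Let $G(x,\bar x,y)\triangleq Q_{\mu(i)}(x)Q_{\mu(j)}(\bar x)W(y|x)$.
Applying \eqref{eq:dom} to the later of $\bs{v},\bar{\bs{v}}$ and then to the earlier, and multiplying by the channel law, shows that the law of $(\bs{X}_{\bs{v}},\bs{X}_{\bar{\bs{v}}},\bs{Y})$ is at most $K^2G^n$.
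There are at most $e^{nR_j}$ choices of $\bar{\bs{v}}$, so \eqref{eq:upper} gives
\begin{align}\label{eq:second}
\mathbb{P}[A_{j,P}]\leq K^2e^{-n[D(P\|G)-R_j]}.
\end{align}

Since $P_{\bar X}=Q_{\mu(j)}$,
\begin{align*}
D(P\|G)=D(P_{XY}\|Q_{\mu(i)}\times W)+I_P(\bar X;X,Y).
\end{align*}
The smaller of \eqref{eq:first} and \eqref{eq:second} is therefore at most $K^2e^{-nF_{ij}(P)}$.
Summing over $j$ and over at most $(n+1)^{|\mcl{X}|^2|\mcl{Y}|}$ types $P$ yields
\begin{align}\label{eq:message}
\mathbb{P}[\text{error}\mid\bs{v}]\leq c_n\sum_{j=1}^{N_k}\exp\Big(-n\inf_{P\in\Gamma_{ij}}F_{ij}(P)\Big).
\end{align}
Finally, by \eqref{eq:upper} and $H(P_i)=R_i/t$, the message has type $P_i$ with probability at most $e^{-kD(P_i\|P_V)}\leq e^{-ne_i}$.
Averaging \eqref{eq:message} over the source gives \eqref{eq:main}.\hfill$\square$

\smallskip
\emph{Remark.}
Beyond the codeword types, the proof uses only \eqref{eq:dist} and \eqref{eq:dom}.
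For example, if $\theta_n>\frac12$, it remains valid with $\theta_n-\frac12$ in place of $\theta_n$ when up to half of each class $\T^n(Q_c)$ is forbidden in advance.
The codewords are then not uniform on their type classes, so that property is not used even implicitly.

\smallskip
\emph{Proof of Proposition~\ref{prop:order}.}
Here $R_1=\frac12\log2$, $R_2=0$ and $\delta<0.14<R_1/2$.
Write $\T=\T^n(Q_1)$.
For $\bs{x}\in\T$, let $\mcl{B}(\bs{x})$ be the set of sequences in $\T$ at Hamming distance $n/4$ from $\bs{x}$.
Each has empirical mutual information exactly $\delta$ with $\bs{x}$.
Since $\max(\Delta_1,\Delta_2)=-\delta$, one codeword in $\mcl{B}(\bs{x})$ excludes $\bs{x}$ from the pool of the all-zero message.
Moreover,
\begin{align*}
b\triangleq\frac{|\mcl{B}(\bs{x})|}{|\T|}=\binom{n/2}{n/8}^{2}\bigg/\binom{n}{n/2}\doteq e^{-n\delta}.
\end{align*}

For large $n$, the first $M=\lceil e^{nR_1/2}\rceil$ codewords belong to the first class.
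By \eqref{eq:beta}, the fraction of $\T$ excluded at any of these draws is at most $M\beta_{11}\dotleq e^{-n(R_1/2+\delta)}$, which is eventually below $b/2$.
Each of these draws thus falls in $\mcl{B}(\bs{x})$ with conditional probability at least $b/2$, whatever the earlier draws were.
By a union bound over $\bs{x}$, the pool of the all-zero message is nonempty with probability at most $2^ne^{-Mb/2}$.
This tends to zero, since $Mb\doteq e^{n(R_1/2-\delta)}$ grows exponentially.\hfill$\square$

\end{document}
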